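# Counting Neyman Inference Functions by Exchanging a Run

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inference function of a hidden Markov model sends each observed sequence to a most probable hidden sequence. Dhanjee and Lin showed that the binary Neyman hidden Markov model of length $n$, with positive parameters, has exactly $4(n-\lceil n/4\rceil)+2$ generic inference functions. We give a short, self-contained proof of their theorem for all $n\geqslant 1$. It uses no polytopes. The main step is to exchange the letters of two equally good explanations along a single run.

## 1 Gene-finding and Hidden States

A simple way to locate the exons in a strand of DNA is to regard the nucleotides as the output of a hidden Markov model, in which each position carries a hidden label, intron or exon. Once the parameters are chosen, every strand can be given its most probable labelling. The resulting map is called a gene-finding function. Since the parameters are only estimated, it is useful to know how many different maps they can produce.

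Dhanjee and Lin [1] answered this question exactly for a symmetric binary model, which they call the Neyman model. Our purpose is to simplify their proof.

Section 2 recalls the definitions and earlier work. Section 3 contains the whole proof. Section 4 compares it with the original.

## 2 Inference Functions and Earlier Counts

Consider a graphical model with hidden variables $X$ and observed variables $Y$, and fix its parameters. An *explanation* of an observation $\tau$ is a hidden state $\sigma$ maximizing $\mathrm{Prob}(X=\sigma,Y=\tau)$. When there are several, a rule fixed in advance selects one from the set of maximizers, for instance the first in some total order.

**Definition.** *The map sending each observation to its selected explanation is an inference function. It is generic if it arises from every point of some nonempty open set of parameters.*

Pachter and Sturmfels [2] identified the generic inference functions with the vertices of the Newton polytope of the model. From this, Elizalde and Woods [3] derived the Few Inference Functions Theorem: a graphical model with a fixed number $k$ of parameters, whose coordinate polynomials have degree at most $M$, has $O(M^{k(k-1)})$ inference functions. Dhanjee and Lin obtained their exact count by finding all the edge normals of this polytope for the Neyman model. We know of no other proof of their formula.

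The Neyman model also appears in statistical physics, where its explanations are the ground states of an Ising chain in a field taking two opposite values. In the limit of a long chain, the ground states are known to change when twice the ratio of coupling to field strength is an integer. See Derrida, Vannimenus and Pomeau [4], Farhi and Gutmann [5], and, in the language of hidden Markov models, Allahverdyan and Galstyan [6]. To count inference functions, one must decide which of these changes already occur at length $n$. None of the results quoted in this section is needed below.

## 3 Counting for the Neyman Model

Fix $n\geqslant1$. Hidden states and observations are *words* in $\{0,1\}^n$. The first hidden letter is uniform, and the transition and emission matrices are

$$S=\begin{pmatrix}s&\tilde s\\ \tilde s&s\end{pmatrix},\qquad T=\begin{pmatrix}t&\tilde t\\ \tilde t&t\end{pmatrix}.$$

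The four parameters represent probabilities, so we take them to be positive, as the polytope correspondence used in [1] also does. Following [1], we do not require the rows to sum to one. Let $G(n)$ be the number of generic inference functions.

Write $J(\sigma)$ for the number of *jumps* of $\sigma$, that is, indices $i$ with $\sigma_i\neq\sigma_{i+1}$. Write $d(\sigma,\tau)$ for the number of *mismatches*, that is, indices $i$ with $\sigma_i\ne\tau_i$. With $\alpha=\log(s/\tilde s)$ and $\beta=\log(t/\tilde t)$,

$$\mathrm{Prob}(X=\sigma,Y=\tau)=\tfrac12\,s^{n-1}t^n\,e^{-\alpha J(\sigma)-\beta d(\sigma,\tau)}.$$

Given $\lambda\in\mathbb R$ and an observation $\tau$, define the *cost* of $\sigma$ to be

$$\lambda J(\sigma)+d(\sigma,\tau).$$

Call the words of least cost *optimal* for $\tau$, and let $g_\lambda(\tau)$ be the one selected by the tie-breaking rule. Put $h_\lambda(\tau)=g_\lambda(\bar\tau)$, where $\bar\tau$ is $\tau$ with every letter flipped. Suppose $\beta\neq0$ and $\lambda=\alpha/|\beta|$. Since $d(\sigma,\bar\tau)=n-d(\sigma,\tau)$, the inference function is $g_\lambda$ if $\beta>0$, and $h_\lambda$ if $\beta<0$.

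We call $\lambda$ *critical* if some observation has two optimal words with different numbers of jumps.

**Proposition 3.1.** *The number $K$ of positive critical values is finite, and $G(n)=4K+2$.*

*Proof.* For each $\tau$, the least cost is a minimum of finitely many affine functions of $\lambda$, with slopes $J(\sigma)$. It is therefore concave and piecewise linear. The critical values are exactly the corners of these $2^n$ functions, so they are finite in number.

Zero is not critical, since there $\tau$ is its own unique optimal word. Flipping the even positions of both $\sigma$ and $\tau$ preserves $d$ and replaces $J$ by $n-1-J$, so $\lambda$ is critical if and only if $-\lambda$ is. Thus the critical values cut $\mathbb R$ into $2K+1$ open intervals.

On each interval the sets of optimal words are constant, and hence so is $g_\lambda$. Different intervals give different maps: across a critical value the slope $J(g_\lambda(\tau))$ drops for some $\tau$, and by concavity it never rises again. So the noncritical values give $2K+1$ maps $g_\lambda$, and as many maps $h_\lambda$.

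The two families are disjoint. Each $g_\lambda$ has a fixed point, namely any word minimizing $\lambda J$. No $h_\lambda$ has one, because for the observation $\bar\tau$ the word $\tau$ costs $n$ more than the word $\bar\tau$.

All $4K+2$ maps are generic, since an interval and a sign of $\beta$ define a nonempty open set of parameters. There are no others, since every nonempty open set contains a point with $\beta\ne0$ and $\alpha/|\beta|$ noncritical. □

It remains to find the positive critical values. A *run* of a word is a maximal interval of positions on which it is constant. Both of the lemmas below use the following fact:

$$\text{If } J(\sigma')<J(\sigma),\text{ then }\sigma'\text{ differs from }\sigma\text{ at every position of some run of }\sigma. \tag{1}$$

Otherwise, pick a position of agreement in each of the $J(\sigma)+1$ runs of $\sigma$. The letters of $\sigma'$ alternate along these positions, which forces $J(\sigma')\geqslant J(\sigma)$.

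**Lemma 3.2.** *If $\lambda>0$ is critical, then either*

*i. $\lambda$ is an integer and $2\lambda\leqslant n$, or*

*ii. $2\lambda$ is an odd integer and $4\lambda+1\leqslant n$.*

*Proof.* Let $\sigma$ and $\sigma'$ be optimal for the same observation, with $J(\sigma')<J(\sigma)$. Then $\sigma$ has at least two runs. For a run $R$ of $\sigma$, let $e(R)$ be the number of neighbouring runs: $1$ for the first and last runs, and $2$ for the others. Flipping $\sigma$ on $R$ removes $e(R)$ jumps and adds at most $|R|$ mismatches. As $\sigma$ is optimal, every run satisfies

$$|R|\geqslant e(R)\,\lambda. \tag{2}$$

Now take $R$ as in (1), and flip both $\sigma$ and $\sigma'$ on $R$. This exchanges their letters on $R$, so their total number of mismatches is unchanged. The word $\sigma$ loses $e(R)$ jumps. The word $\sigma'$ gains at most $e(R)$, because flipping an interval affects jumps only at its borders. Hence the sum of the two costs does not increase. Neither cost can decrease, so both are unchanged. For $\sigma$, this says that $e(R)\lambda$ equals the change in its number of mismatches. In particular,

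$$e(R)\,\lambda\in\mathbb Z. \tag{3}$$

If $\lambda$ is an integer, then (2) for the first and last runs gives $n\geqslant2\lambda$. If not, then (3) shows that $e(R)=2$ and that $2\lambda$ is an odd integer. By (2), the first and last runs each have length at least $\lceil\lambda\rceil=\lambda+\frac12$, and $R$ is a third run of length at least $2\lambda$. Therefore $n\geqslant4\lambda+1$. □

**Lemma 3.3.** *Every $\lambda>0$ satisfying (i) or (ii) is critical.*

*Proof.* In each case we give a nonconstant observation $\tau$ for which both $\tau$ and $0^n$ are optimal. Exponents denote repeated letters.

i. Take $\tau=1^\lambda0^{n-\lambda}$. Both $\tau$ and $0^n$ cost $\lambda$. The word $1^n$ costs $n-\lambda\geqslant\lambda$, and any word with a jump costs at least $\lambda$.

ii. Take $\tau=0^a1^{2\lambda}0^b$ with $a,b\geqslant\lambda+\frac12$, which is possible as $n\geqslant4\lambda+1$. Both $\tau$ and $0^n$ cost $2\lambda$. The word $1^n$ costs $a+b>2\lambda$, and any word with two or more jumps costs at least $2\lambda$. By (1), a word with one jump differs from $\tau$ on a whole run of $\tau$. Each run is longer than $\lambda$, so such a word costs more than $2\lambda$. □

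We can now read off the formula of Dhanjee and Lin.

**Theorem 3.4.** *For every $n\geqslant1$, the Neyman model of length $n$ with positive parameters has $G(n)=4(n-\lceil \frac n4\rceil)+2$ generic inference functions.*

*Proof.* By the two lemmas, the positive critical values are exactly those in (i) and (ii). Under $\lambda\mapsto2\lambda$, those in (i) correspond to the even numbers in $\{1,\dots,n\}$. Under $\lambda\mapsto4\lambda+1$, those in (ii) correspond to the numbers in $\{1,\dots,n\}$ congruent to $3$ modulo $4$. Only the $\lceil n/4\rceil$ numbers congruent to $1$ modulo $4$ are left out. So $K=n-\lceil n/4\rceil$, and Proposition 3.1 gives the result. □

## 4 Discussion and Conclusion

A primitive edge normal $(u,v)$ with $u,v>0$ in [1] corresponds to our critical value $\lambda=u/v$. With this translation, the three longest arguments of the original proof are replaced as follows.

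First, the bound $|v|\leqslant2$ in [1, Lemma 3.2.iv] comes from splitting the difference of two words into blocks, attaching a vector to each block move, and showing that these vectors add independently of the order of the moves. Here a single exchange gives (3).

Second, when $n\equiv2\pmod4$, the normal $(n/2,2)$ is excluded in [1, Lemma 3.3.iii] by locating the ends of a hypothetical edge and reconstructing the observation from them. Here there is no exceptional case. Because the exchanged interval is a run, inequality (2) applies to it, and adding three run lengths gives the sharp bound. The same inequality replaces the separate proof that $|u|\leqslant\lfloor n/2\rfloor$.

Third, the normals $(u,2)$ are produced in [1] from an auxiliary criterion for observations with three runs, proved by cases on the position of a jump. Here all competitors with one jump are ruled out together by (1).

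The proof also explains the shape of the formula. An integer critical value needs room for two runs, so these values first appear at lengths $2,4,6,\dots$. A half-integer needs room for three runs, so these first appear at lengths $3,7,11,\dots$. The argument relies on the symmetry of $S$ and $T$, and it does not count the inference functions of the general binary hidden Markov model, a problem raised in [1].

## 5 Acknowledgements

The theorem, the symmetry that flips the even positions, and the test observations in Lemma 3.3 are due to Dhanjee and Lin [1], who also used the fact that flipping an interval changes at most two jumps. The cost comparison behind (2) is standard for Ising chains; see [5, Section II]. Exchange arguments are a common tool in combinatorial optimization, and ours is close in spirit to the work of Csűrös [7], where optimal segmentations with successive numbers of segments are related by a change on one interval. What is offered here is the use of (1), (2) and one exchange to obtain the exact count.
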